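# Superset Queries of Width About $md/2$ Are Sufficient and, Unless P = NP, Necessary for Efficiently Learning Unions of $m$ Term Trees of Length $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term tree is an ordered tree pattern with internal structured variables, which may be repeated. Matsumoto, Suzuki, Shoudai, Miyahara and Uchida (2009) proved that finite unions of term trees over an infinite alphabet are learnable in polynomial time from superset and restricted equivalence queries. For a target of $m$ term trees of length at most $d$, counting edges and variables, one of their queries may contain $\Theta(md^2)$ term trees. We ask how far this number, the *width* of the query, can be reduced in the same model. For $d\ge2$, we give a deterministic polynomial time algorithm of width $md/2+d(d+5)/2$. For every fixed $d\ge4$, width $(d/2-1)m+O(1)$ is impossible in deterministic polynomial time unless P = NP. If the Unique Games Conjecture also holds, the coefficient $d/2$ is optimal for every fixed $d\ge3$. Without any complexity assumption, for known $m$ and width $W\ge4m+6d$, the optimal number of queries lies between $2^{\lfloor md/(3W)\rfloor}-1$ and $(md)^{O(1+md/W)}$.

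## 1. Introduction

Tree-structured data such as XML files can often be described by a few tree patterns. In Angluin's exact learning model [3], a learner finds these patterns by questioning a teacher. A superset query presents a list of patterns and asks whether it covers the whole target language. The teacher has to examine this list, so its length matters. We call the number of patterns in a query its *width*.

A term tree is an ordered tree pattern whose variables can be replaced by arbitrary trees, in the interior as well as at the leaves. Its *length* is the number of its edges and variables. Matsumoto et al. [16] studied unions of term trees with repeated variables over an infinite set of edge labels. They identify a union of $m$ term trees of length at most $d$ in polynomial time from superset queries, adding restricted equivalence queries when $m$ is unknown. Their queries can have width $\Theta(md^2)$, although the target has only $m$ members. It is natural to ask whether width $m$, or at least $O(m)$, would be enough.

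In this paper, we show that it would not, and we locate the threshold. First, we reduce the width to $md/2+O(d^2)$ while keeping deterministic polynomial time, at the price of a larger polynomial number of queries. Second, for fixed $d\ge4$, we show that the coefficient of $m$ cannot be brought below $d/2-1+1/(2d)$ unless P = NP. Under the Unique Games Conjecture and P $\ne$ NP, it cannot be brought below $d/2$ for any fixed $d\ge3$. Finally, we bound the trade-off between the width and the number of queries when computation is free. In particular, for $m=d$, width $O(m)$ forces $2^{\Omega(d)}$ queries unconditionally.

The threshold $d/2$ is due to computation. For every fixed $d\ge10$, polynomially many queries of width $4m+6d$ suffice, but unless P = NP no deterministic polynomial time learner has that width. **Table 1** lists the results.

**Table 1.** Learning with superset and restricted equivalence queries, for an infinite alphabet, known $m$ and $d\ge2$. Learners are deterministic unless stated otherwise.

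| Width $W$ | Result | Source |
|---|---|---|
| $O(md^2)$ | polynomial time | [16] |
| $md/2+d(d+5)/2$ | polynomial time | Theorem 9 |
| $O(md\log 2m)$ | randomized expected polynomial time | Theorem 10 |
| $W\ge4m+6d$ | $(md)^{O(1+md/W)}$ queries suffice | Theorem 10 |
| $(d/2-1)m+O(1)$, fixed $d\ge4$ | no polynomial time, if P $\ne$ NP | Theorem 13 |
| $(d/2-\varepsilon)m+O(1)$, fixed $d\ge3$ | the same, also assuming the Unique Games Conjecture | Theorem 13 |
| $W\ge\max\{m,d\}$ | $2^{\lfloor md/(3W)\rfloor}-1$ queries are needed | Theorem 14 |

Query learning algorithms are also known for unions of first-order terms [5], unordered tree patterns [2] and linear term trees [15]. To our knowledge, the width of superset queries has not been studied for any of these classes. The lower bound in [16] concerns learners that have no superset queries. Hardness caused by restricting hypotheses goes back to Pitt and Valiant [17] and Angluin [4]. Hellerstein et al. [12] prove a trade-off between the size and the number of equivalence queries for DNF.

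Our algorithm keeps the top-down refinement scheme of [16]. We treat each refinement as an implicit hitting set problem, in the sense of Chandrasekaran et al. [10]. Once equalities between variables are set aside, this problem is $d$-partite, and the factor $d/2$ comes from Lovász's rounding method [14], [1]. Conversely, we show that every narrow learner approximates vertex cover in $d$-partite hypergraphs, whatever term trees it uses. The inapproximability theorems of Guruswami and Saket [11] and of Sachdeva and Saket [18] then apply.

Sections 2 and 3 define term trees and the learning model. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 states what remains open.

## 2. Preliminaries

Let $\Lambda$ and $X$ be disjoint infinite sets of *edge labels* and *variable labels*.

**Definition 1.** A *term tree* is a finite rooted ordered tree in which each parent–child pair has a label in $\Lambda\cup X$. The pair is an *edge* if its label is in $\Lambda$, and a *variable* otherwise. The *length* $\|t\|$ of a term tree $t$ is its number of vertices minus one, and $X_t$ is its set of variable labels. It is *ground* if $X_t=\emptyset$, and *linear* if no variable label occurs twice.

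A *binding* for $x\in X$ is a term tree $g$ with at least two vertices and one marked leaf. Applying it replaces every variable $[u,u']$ labeled $x$ by a copy of $g$. The root of the copy is identified with the parent $u$, and the marked leaf with the child $u'$. The children of the root take, in their own order, the position of $u'$ among the children of $u$. A *substitution* $\theta$ applies bindings for distinct labels simultaneously.

We write $t\equiv r$ if $t$ and $r$ are isomorphic up to renaming variable labels, and we identify such term trees. We write $t\preceq r$ if $t\equiv r\theta$ for some $\theta$. This relation is transitive. If $t\preceq r$, then $\|t\|\ge\|r\|$ and every edge label of $r$ occurs in $t$. Let $L(r)$ be the set of ground term trees $T\preceq r$, and let $L(R)=\bigcup_{r\in R}L(r)$.

Since $\Lambda$ is infinite, the following *compactness* property holds.

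**Lemma 1** ([16, Lemma 1]). For a term tree $t$ and a finite set $R$ of term trees, $L(t)\subseteq L(R)$ if and only if $t\preceq r$ for some $r\in R$.

We denote by $\mathcal{OTF}(m,d)$ the class of sets of at most $m$ term trees, each of length at most $d$. Throughout, $m\ge1$ and $d\ge2$.

## 3. Learning Model

Let $R_*$ be the target set of term trees. A query is a finite set $R$ of term trees, and its *width* is $|R|$.

1. *Superset query.* The answer is "yes" if $L(R_*)\subseteq L(R)$. Otherwise it is an arbitrary *counterexample* in $L(R_*)-L(R)$.
2. *Restricted equivalence query.* The answer tells only whether $L(R)=L(R_*)$.

A learner *identifies* $R_*$ if it halts and outputs a set $R$ with $L(R)=L(R_*)$. It has *width $W$* if all its superset queries have width at most $W$. Restricted equivalence queries and the output may have any width.

A learner runs in *polynomial time* if, at every moment, the time used is polynomial in $m$, $d$ and the size of the largest counterexample received so far. We suppress the polynomial dependence on the encoding length of labels.

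## 4. Learning Finite Unions with Narrow Queries

### 4.1 An Overview of the Algorithm

We use the refinement operators of [16], applying them also to term trees that are not linear.

An *expansion* of $r$ binds one label $x\in X_r$ to a term tree consisting of two variables with new, distinct labels. There are three choices: a path with its end marked, or a root with two leaves of which the left or the right one is marked. Let $\mathcal{ES}(r)$ be the set of expansions, so that $|\mathcal{ES}(r)|\le3|X_r|$.

An *atom* of $r$ is a *constant atom* $(x,a)\in X_r\times\Lambda$ or an *equality atom* $\{x,y\}$ with distinct $x,y\in X_r$. For an atom $\alpha$, let $r[\alpha]$ be obtained by changing every label $x$ to $a$ or to $y$, respectively.

For a map $\sigma:X_r\to\Lambda\cup X$, let $r\sigma$ be the corresponding relabeling of $r$. An *assignment* is a map $f:X_r\to\Lambda$. The set of atoms that it satisfies is
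$$A(f)=\{(x,f(x)) \mid x\in X_r\}\cup\{\{x,y\} \mid x\ne y,\ f(x)=f(y)\}.$$
Clearly $\alpha\in A(f)$ implies $rf\in L(r[\alpha])$.

**Lemma 2.** Suppose that $t\preceq r$, and that $t\not\preceq r'$ for all $r'\in\mathcal{ES}(r)$. Then $t\equiv r\sigma$ for some map $\sigma:X_r\to\Lambda\cup X$. If also $t\not\equiv r$, there is an atom $\alpha_t$ that belongs to $A(f)$ whenever $rf\in L(t)$.

*Proof.* Let $t\equiv r\theta$. Suppose that $\theta$ binds some $x\in X_r$ to a term tree $g$ with at least three vertices and marked leaf $u$.

If $u$ is not a child of the root, cut $g$ into an upper and a lower part at the child of the root that lies above $u$. If $u$ is a child of the root, it has a sibling, and we split the children of the root into two nonempty intervals. In both cases, $g$ with its marked leaf is an instance of one of the three term trees used in expansions. Hence $t\preceq r'$ for some $r'\in\mathcal{ES}(r)$, a contradiction. Thus $\theta$ is a relabeling $\sigma$.

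If $t\not\equiv r$, then $\sigma$ is not an injection into $X$. So $\sigma(x)=a\in\Lambda$ for some $x$, or $\sigma(x)=\sigma(y)$ for some $x\ne y$. Let $\alpha_t$ be the corresponding atom. If $rf\in L(t)$, then $rf$ is a relabeling of $r\sigma$, because their lengths are equal. Comparing labels at corresponding positions gives $\alpha_t\in A(f)$. □

The choice of atoms is governed by the following game.

**Definition 2.** The *hitting game* has integer parameters $k\ge1$ and $v\ge2$, and is played on the atoms of a term tree $r$ with $1\le|X_r|\le v$. In each round the player proposes a finite set $B$ of atoms. The opponent either accepts, which ends the game, or replies with an assignment $f$ such that $A(f)\cap B=\emptyset$. The replies are *$k$-consistent* if some set of at most $k$ atoms meets $A(f)$ for every reply $f$. A *strategy* for the player may give up, but only when the replies are not $k$-consistent.

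Algorithm *LEARN* in **Fig. 1** can use any terminating strategy. Its subroutine *PRUNE*$(H)$ goes once through the members $h$ of $H$. It deletes $h$ whenever the superset query on the current set without $h$ is answered "yes".

> **Algorithm** *LEARN*$(m)$
>
> 1. Let $H$ consist of the one-vertex tree and the term tree with a single variable and no edge. Set $H:=\textit{PRUNE}(H)$.
> 2. While $|H|\le m$ and $H$ has an unmarked member $r$ that is not ground:
>    - (a) Set $k:=m-|H|+1$ and $v:=\max\{2,|X_r|\}$.
>    - (b) Play the hitting game on $r$. For each proposal $B$, ask the superset query
>      $$H_B=(H-\{r\})\cup\mathcal{ES}(r)\cup\{r[\alpha]\mid\alpha\in B\}.$$
>      Treat "yes" as acceptance, and a counterexample $rf$ as the reply $f$.
>    - (c) If $B$ is accepted, set $H:=\textit{PRUNE}(H_B)$. If the strategy gives up, mark $r$.
> 3. Output $H$.

**Fig. 1.** Algorithm *LEARN*.

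### 4.2 The Correctness of Algorithm *LEARN*

**Lemma 3.** Let $R_*$ consist of $m_*$ term trees of length at most $d$. The following hold for every input $m$.

1. Whenever the loop condition is tested, $L(R_*)\subseteq L(H)$, $|H|\le m_*$, and all members of $H$ have length at most $d$.
2. Every counterexample in step 2(b) has the form $rf$ with $A(f)\cap B=\emptyset$.
3. At most $(2d+1)m_*$ games are played.
4. If $m\ge m_*$, then *LEARN* identifies $R_*$.

*Proof.* (1) The initial set covers all trees, and $H$ changes only after an answer "yes". Thus $L(R_*)\subseteq L(H)$. After *PRUNE*, no member can be deleted without destroying this inclusion. By Lemma 1, each $h\in H$ therefore has a *private target*: some $t\in R_*$ with $t\preceq h$ and $t\not\preceq h'$ for all other $h'\in H$. Hence $|H|\le m_*$ and $\|h\|\le d$.

(2) A counterexample lies in $L(H)$, but in neither $L(H-\{r\})$ nor $L(\mathcal{ES}(r))$. By Lemma 2 it equals $rf$ for an assignment $f$, which can be read off position by position. It lies in no $L(r[\alpha])$ with $\alpha\in B$, so $A(f)\cap B=\emptyset$.

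(3) Let $\rho(h)=2\|h\|-|X_h|$. Every expansion of $r$, and every $r[\alpha]$, has a larger value of $\rho$ than $r$. For $t\in R_*$, put
$$\phi(t)=\min\{\rho(h)\mid h\in H,\ t\preceq h\}\in\{0,\dots,2d\}.$$
An accepted game replaces $r$ by term trees $h\preceq r$ with $\rho(h)>\rho(r)$. So it decreases no $\phi(t)$, and it increases $\phi(t)$ for a private target of $r$. Thus at most $2dm_*$ games end in acceptance.

Members of $H-\{r\}$ keep their private targets in $H_B$, so *PRUNE* does not delete them. A marked term tree therefore stays in $H$, and at most $m_*$ games are given up.

(4) Consider a game on some $r\notin R_*$. Let $P$ be the set of $t\in R_*$ such that $t\not\preceq h$ for all $h\in(H-\{r\})\cup\mathcal{ES}(r)$. It excludes the private targets of $H-\{r\}$, so $|P|\le m_*-|H|+1\le k$. By Lemma 1, each $t\in P$ satisfies $t\preceq r$, and Lemma 2 gives an atom $\alpha_t$. Every counterexample $rf$ lies in $L(t)$ for some $t\in P$, and then $\alpha_t\in A(f)$. The replies are thus $k$-consistent, and the strategy does not give up.

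It follows that all marked term trees belong to $R_*$. A ground member of $H$ also belongs to $R_*$, since it equals its private target. As $|H|\le m_*\le m$, the loop ends with $H\subseteq R_*$. With (1), this gives $L(H)=L(R_*)$. □

If the proposals in a game have size at most $b$, then its queries have width at most
$$m-k+3d+b. \tag{$*$}$$
The same quantity bounds both the width and the number of queries in the subsequent call of *PRUNE*.

### 4.3 Strategies for the Hitting Game

The first strategy combines multiplicative weights, as in Littlestone's Winnow [13], with Lovász's rounding argument [14], [1]. We prove the latter in the form that we need.

**Lemma 4.** Let $U_1,\dots,U_v$ be disjoint finite sets, where $v\ge2$, with nonnegative rational weights $w$ of total $Z$. For each integer $b\ge0$, one can find in polynomial time a set $B$ with $|B|\le b$ and
$$\operatorname{res}(B):=\sum_{i=1}^v\max\{w(\alpha)\mid\alpha\in U_i-B\}\le\frac{vZ}{2(b+1)},$$
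where $\max\emptyset=0$.

*Proof.* There are random variables $\xi_1,\dots,\xi_v$, each uniform on $[0,1]$, whose sum is always $v/2$. To construct them, take a uniform $s\in[0,1]$ and use pairs $(s,1-s)$. If $v$ is odd, also use one triple, equal to $(s,s+\frac12,1-2s)$ for $s<\frac12$ and to $(s,s-\frac12,2-2s)$ otherwise.

For $c>Z/(b+1)$, let $B=\bigcup_i\{\alpha\in U_i\mid w(\alpha)>c\xi_i\}$. Its expected size is at most $Z/c<b+1$, and $\operatorname{res}(B)\le cv/2$ always holds. So some set of size at most $b$ has $\operatorname{res}(B)\le cv/2$. Letting $c$ decrease to $Z/(b+1)$ proves the bound for a set of size at most $b$ that minimizes $\operatorname{res}$.

A minimizing set can be chosen to consist of the $b_i$ heaviest elements of each $U_i$, with $\sum_ib_i\le b$. Dynamic programming over $i$ and the remaining budget finds these numbers. □

**Lemma 5.** There is a deterministic polynomial time strategy that proposes sets of size at most $vk/2+\binom v2$ and plays $O(k^3v^2\log(kv))$ rounds.

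*Proof.* Let $\gamma=1/(vk+1)$. Give each constant atom $\alpha$ the weight $(1+\gamma)^{c(\alpha)}-1$, where $c(\alpha)$ counts the earlier replies that satisfy $\alpha$. Let $Z_j$ be the total weight after $j$ replies, so that $Z_0=0$.

Partition the atoms of positive weight by their variable label, adding empty parts to obtain $v$ parts. Apply Lemma 4 with $b=\lfloor vk/2\rfloor$, and propose the resulting set together with all equality atoms.

A reply satisfies no equality atom, and it satisfies one constant atom for each variable label. Since $2(b+1)\ge vk+1$, these atoms have total weight at most $vZ_j/(vk+1)=(1-\gamma)Z_j/k$. Each of their weights changes from $w$ to $(1+\gamma)w+\gamma$. As $\gamma v\le1$,
$$Z_{j+1}\le\Bigl(1+\frac{\gamma(1-\gamma)}k\Bigr)Z_j+1 .$$
After $N$ replies we therefore have $Z_N+1\le(N+1)\exp\bigl(N(\gamma-\gamma^2)/k\bigr)$.

If the replies are $k$-consistent, some constant atom is satisfied by at least $N/k$ of them. Then
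$$Z_N+1\ge(1+\gamma)^{N/k}\ge\exp\bigl(N(\gamma-\gamma^2/2)/k\bigr).$$
With $M=2k/\gamma^2\ge18$, the two bounds give $\exp(N/M)\le N+1$. This fails for $N=\lceil4M\ln M\rceil$, so the strategy may give up after that many replies. All weights are rationals with $O(N\log(kv))$ bits. □

When $v$ is much larger than $k$, the equality atoms dominate the size of these proposals. The second strategy avoids this by the reweighting method of Brönnimann and Goodrich [8].

**Lemma 6.** There is a randomized strategy that proposes sets of size $O(vk\log2k)$ and runs in expected polynomial time.

*Proof.* We first show that the sets $A(f)$ have VC dimension at most $v$. Let $C$ be a shattered set of atoms. Some $f$ satisfies all of $C$, so $C$ has at most one constant atom for each variable label. Regard $\{x,y\}$ as a graph edge between $x$ and $y$, and $(x,a)$ as a graph edge between $x$ and one extra vertex $*$.

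Suppose that this graph has a cycle, and let $\alpha$ be an equality atom on it. If the cycle passes through $*$, its two constant atoms have the same edge label, since $f$ satisfies the whole cycle. In either case the other atoms of the cycle imply $\alpha$, which contradicts shattering. The graph is therefore a forest, and $|C|\le v$.

We use the $\epsilon$-net theorem [6]. For a family of VC dimension at most $v$, with probability at least $1/2$, a set of $O((v/\epsilon)\log(2/\epsilon))$ independent samples meets every member whose probability exceeds $\epsilon$.

Give every atom the weight $2^{c(\alpha)}-1$, with all counters $c(\alpha)$ initially zero, and let $Z$ be the total weight. If $Z=0$, propose $\emptyset$. Otherwise propose a sample as above, drawn in proportion to the weights, with $\epsilon=1/(2k)$. Call a reply $f$ *light* if $A(f)$ has weight at most $Z/(2k)$. After a light reply, and only then, increase the counters of all atoms in $A(f)$ by one. Given the past, each round ends in acceptance or a light reply with probability at least $1/2$.

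Since $|A(f)|\le v^2$, a light reply changes $Z$ to at most $(1+\frac1{2k})Z+v^2$. After $N$ light replies, $k$-consistency would imply
$$2^{N/k}\le Z+1\le(Nv^2+1)\exp\bigl(N/(2k)\bigr).$$
As $\ln2>1/2$, this fails for some $N=O(k\log(kv))$. The strategy gives up after that many light replies, and it plays at most $2N$ rounds in expectation. □

The third strategy has no time bound. It samples from the possibilities that are still consistent, as in Bshouty et al. [9]. To handle the infinite set of atoms, we use Bollobás's theorem [7]: if $|C_i|\le v$ and $|B_i|\le b$ for $1\le i\le M$, and $C_j\cap B_i=\emptyset$ exactly when $i=j$, then $M\le\binom{v+b}v$.

Fix an integer $\ell\ge1$, and put
$$b=k\ell,\qquad \delta=\bigl(v(v+b)\bigr)^{-\lceil v/\ell\rceil}.$$

**Lemma 7.** Let $S$ be a random set of at most $k$ atoms, with finitely many possible values. There is a set $B$ of at most $b$ atoms such that $\Pr[S\cap A(f)=\emptyset]\ge\delta$ for every assignment $f$ with $A(f)\cap B=\emptyset$.

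*Proof.* Let $U$ be the union of the possible values of $S$. Call $f$ *bad* if $\Pr[S\cap A(f)=\emptyset]<\delta$. Suppose that no subset of $U$ of size at most $b$ meets $A(f)$ for all bad $f$. Since $U$ is finite, there is a minimal finite family $f_1,\dots,f_M$ of bad assignments with the same property. By minimality, for each $i$ some $B_i\subseteq U$ of size at most $b$ meets $A(f_j)$ for all $j\ne i$. This set must miss $A(f_i)$.

Group the $f_i$ by the set of equality atoms that they satisfy. There are at most $v^v$ groups. Within a group, $B_i$ misses the common equality atoms, so it meets the constant atoms of $A(f_j)$ exactly when $j\ne i$. By Bollobás's theorem, a group has at most $(v+b)^v$ members. Thus $M\le(v(v+b))^v$.

The union of $\ell$ independent copies of $S$ is a subset of $U$ of size at most $b$. It misses some $A(f_i)$ with probability less than $M\delta^\ell\le1$. Some outcome therefore meets all the $A(f_i)$, a contradiction. □

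**Lemma 8.** There is a deterministic strategy that proposes sets of size at most $k\ell$ and plays $O\bigl((k/\delta)\log(v/\delta)\bigr)$ rounds.

*Proof.* Let $U_j$ be the set of atoms satisfied by at least one of the first $j$ replies. Let $\mathcal V_j$ consist of the sets $S\subseteq U_j$ of size at most $k$ that meet $A(f)$ for all these replies. Put $\beta=\delta/(4v^2)$ and $Z_j=\sum_{S\in\mathcal V_j}\beta^{|S|}$. Then $\mathcal V_0=\{\emptyset\}$ and $Z_0=1$.

If $\mathcal V_j$ is empty, the replies are not $k$-consistent, and the strategy gives up. Otherwise it applies Lemma 7 to the distribution $\beta^{|S|}/Z_j$ on $\mathcal V_j$. It proposes the resulting set, which exhaustive search over the subsets of $U_j$ finds.

Let $f$ be the reply. Every member of $\mathcal V_{j+1}$ has the form $S\cup D$ with $S\in\mathcal V_j$ and $D\subseteq A(f)-U_j$. If $S$ misses $A(f)$, then $D\ne\emptyset$, and such sets $S$ have total weight at least $\delta Z_j$. Hence
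$$Z_{j+1}\le\bigl((1+\beta)^{v^2}-\delta\bigr)Z_j\le(1-\delta/2)Z_j .$$
While $\mathcal V_j$ is nonempty we have $Z_j\ge\beta^k$, and so $j\le(2k/\delta)\ln(1/\beta)$. □

### 4.4 Main Theorems

**Theorem 9.** Given $m$, a deterministic polynomial time algorithm identifies every $R_*\in\mathcal{OTF}(m,d)$ with $O(m^4d^3\log(md))$ superset queries, each of width at most
$$\frac{md}2+\frac{d(d+5)}2 .$$
If $m=|R_*|\ge1$ is not given, polynomial time and the same width are achieved with at most $m$ restricted equivalence queries in addition. Neither algorithm needs to know $d$.

*Proof.* Run *LEARN* with the strategy of Lemma 5. By Lemma 3, it is correct and plays $O(md)$ games, each with $k\le m$ and $v\le d$. Since $d\ge2$, the bound $(*)$ is at most
$$m-k+3d+\frac{dk}2+\binom d2\le\frac{md}2+\frac{d(d+5)}2 .$$
Lemma 5 now gives the time and the number of queries.

If $m$ is not given, proceed as in [16]. Run *LEARN*$(1)$, *LEARN*$(2),\dots$, and test each output with a restricted equivalence query. Parts (1)–(3) of Lemma 3 bound every run, and the test succeeds no later than after *LEARN*$(m)$. □

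**Theorem 10.** Every $R_*\in\mathcal{OTF}(m,d)$ can be identified from superset queries alone in each of the following ways.

1. Given $m$, by a randomized algorithm that never errs, has width $O(md\log2m)$, and runs in expected polynomial time.
2. Given $m$, $d$ and $W\ge4m+6d$, by a deterministic algorithm that has width $W$ and makes $(md)^{O(1+md/W)}$ queries, with no bound claimed on its time.

*Proof.* Part (1) follows from Lemmas 3 and 6 and from $(*)$.

For part (2), use Lemma 8 with $\ell=\min\{d,\lfloor(W-m-3d)/m\rfloor\}$. By $(*)$, the width is at most $m+3d+m\ell$, which is at most $W$ and is $O(md)$. Since $W-m-3d\ge W/2+m$, we have $\ell\ge\min\{d,W/(2m)\}$. Therefore $1/\delta\le(2md^2)^{1+2md/W}$ in each of the $O(md)$ games. □

## 5. Hardness Results on Learnability

Our lower bounds use only targets made of linear term trees of height one. The learner may use arbitrary term trees, of any size and with repeated variables.

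For labels $u_1,\dots,u_d\in\Lambda\cup X$, let $\langle u_1,\dots,u_d\rangle$ be a root with $d$ leaves whose parent–child pairs have these labels, in this order. Let $p=\langle x_1,\dots,x_d\rangle$ with distinct variable labels. Let $V_1,\dots,V_d$ be disjoint finite subsets of $\Lambda$ with union $V$. For $a\in V_i$, let $p_a$ be $p$ with $x_i$ changed to $a$. For $S\subseteq V$, put
$$R_S=\{p_a\mid a\in S\}.$$
Then $L(R_S)\subseteq L(p)$. Moreover, $p_a\preceq p_{a'}$ holds only for $a=a'$. By Lemma 1, for every finite set $R$ of term trees,
$$L(R)=L(R_S)\ \Longrightarrow\ S=S(R):=\{a\in V\mid p_a\preceq r\text{ for some }r\in R\}. \tag{$**$}$$

Call a query $R$ *trivial* if $p\preceq r$ for some $r\in R$. A trivial superset query is answered "yes" for every target $R_S$. For any $R$, form a set $B(R)\subseteq\Lambda$ by choosing one edge label from each member of $R$ that has an edge. Thus $|B(R)|\le|R|$.

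**Lemma 11.** If $R$ is not trivial and $a_1,\dots,a_d$ are distinct labels in $\Lambda-B(R)$, then $\langle a_1,\dots,a_d\rangle\notin L(R)$.

*Proof.* Suppose that $\langle a_1,\dots,a_d\rangle\equiv r\theta$ with $r\in R$. Then $r$ has no edge, since otherwise its chosen label would be one of the $a_i$. Change each label $a_i$ in the bindings of $\theta$ to $x_i$. The new substitution turns $r$ into $p$, so $R$ is trivial. □

A *$d$-partite $d$-uniform hypergraph* has vertex classes $V_1,\dots,V_d$, and each hyperedge has exactly one vertex in each class. A *vertex cover* is a set of vertices that meets every hyperedge.

**Lemma 12** (Sachdeva and Saket [18]; Guruswami and Saket [11]). Let $\varepsilon>0$. For fixed $d\ge4$, it is NP-hard to approximate the minimum vertex cover of a $d$-partite $d$-uniform hypergraph, given with its partition, within a factor $d/2-1+1/(2d)-\varepsilon$. Under the Unique Games Conjecture, the same holds for fixed $d\ge3$ and the factor $d/2-\varepsilon$.

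The reduction in [18] is presented with vertex weights. As usual, weights are removed by rounding them and replacing vertices by copies, which preserves the partition.

**Theorem 13.** Assume P $\ne$ NP. Fix $d\ge4$, $\varepsilon>0$ and $c\ge0$, and let
$$\kappa=\frac d2-1+\frac1{2d}-\varepsilon .$$
No deterministic polynomial time learner of width $\kappa m+c$ identifies every $R_*\in\mathcal{OTF}(m,d)$ from superset and restricted equivalence queries, even if $m$ is given. If the Unique Games Conjecture also holds, the same is true for fixed $d\ge3$ and $\kappa=d/2-\varepsilon$.

*Proof.* By decreasing $\varepsilon$ we may assume $\kappa\ge1$. Suppose that such a learner exists. Take a $d$-partite $d$-uniform hypergraph with at least one hyperedge, and regard its vertices as edge labels. For each $m=1,\dots,|V|$, simulate the learner on input $m$ by the following rules. Abandon the simulation if it exceeds its width bound, or its time bound for counterexamples of length $d$.

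- Answer a trivial superset query with "yes".
- For any other superset query $R$, look for a hyperedge $(a_1,\dots,a_d)$ disjoint from $B(R)$. If there is one, return $\langle a_1,\dots,a_d\rangle$. Otherwise, record the vertex cover $B(R)\cap V$ and stop.
- For a restricted equivalence query or an output $R$, compute $S(R)$. If it is a vertex cover of size at most $m$, record it and stop. Otherwise, answer "no" to a query, or abandon the simulation at an output.

This takes polynomial time. Indeed, the tests $p\preceq r$ and $p_a\preceq r$ fail when $\|r\|>d$, and otherwise they involve term trees of constant size.

Let $S$ be a minimum vertex cover, let $\tau=|S|$, and consider the simulation with $m=\tau$. Every answer given is legal for the target $R_S\in\mathcal{OTF}(m,d)$. This is clear for trivial queries. A returned tree lies outside $L(R)$ by Lemma 11, and it lies in $L(R_S)$ because $S$ meets the hyperedge. By $(**)$, the answer "no" is never given when $L(R)=L(R_S)$.

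Hence the learner stays within its bounds, and an output $R$, if it is reached, has $S(R)=S$. So this simulation records a vertex cover of size at most $\kappa\tau+c$.

Finally, try all vertex sets of size at most $2c/\varepsilon$, and return the smallest cover found by either method. It has size $\tau$ if $\tau\le2c/\varepsilon$, and size at most $(\kappa+\varepsilon/2)\tau$ otherwise. This contradicts Lemma 12. □

For smaller widths we obtain an unconditional bound by a counting argument in the style of [4].

**Theorem 14.** Suppose that a possibly randomized learner of width $W$ is given $m$ and $d$, makes at most $Q$ superset and restricted equivalence queries, and identifies every $R_*\in\mathcal{OTF}(m,d)$ with probability at least $\eta$.

1. If $W\ge\max\{m,d\}$, then $Q+1\ge\eta\,2^{\lfloor md/(3W)\rfloor}$.
2. If $m\le W<d$, then $Q+1\ge\eta\,(d/W)^m$.

*Proof.* Let $K$ be an integer with $m\le W<dK$. Put $\lambda=\lfloor m/K\rfloor<d$ and $q=(W/(dK))^\lambda$. We show that $\eta\le(Q+1)q$. This is clear for $\lambda=0$, so assume $\lambda\ge1$.

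Take $|V_i|=K$ for all $i$. Choose a $\lambda$-element set $I\subseteq\{1,\dots,d\}$ uniformly at random, and let the target be $R_S$ with $S=\bigcup_{i\in I}V_i$. It has $\lambda K\le m$ members. By $(**)$, different sets $I$ give different languages. A fixed set $R$ therefore defines the target language with probability at most
$$\binom d\lambda^{-1}\le(\lambda/d)^\lambda\le q .$$

We define a default answer to each query, independently of $I$. It is "no" for a restricted equivalence query and "yes" for a trivial superset query. For any other superset query $R$, let $J=\{i\mid V_i\subseteq B(R)\}$, so that $|J|\le W/K$. Choose $a_i\in V_i-B(R)$ for $i\notin J$, and distinct labels $a_i\notin V\cup B(R)$ for $i\in J$. The default answer is $\langle a_1,\dots,a_d\rangle$. By Lemma 11 it is a legal counterexample unless $I\subseteq J$, and
$$\Pr[I\subseteq J]=\binom{|J|}\lambda\Big/\binom d\lambda\le(|J|/d)^\lambda\le q .$$

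Let the teacher give the default answer whenever it is legal. Fix the learner's random choices, and follow for at most $Q$ queries the run in which all answers are the default ones. The learner can succeed only if one of these answers is illegal for $I$, or if this run produces an output that is correct for $I$. This has probability at most $(Q+1)q$. Averaging over the learner's choices gives $\eta\le(Q+1)q$.

For (1), take $K=\lceil2W/d\rceil\le3W/d$. For (2), take $K=1$. □

## 6. Conclusions

We have studied how wide superset queries must be for learning unions of $m$ term trees of length at most $d$ over an infinite alphabet. For fixed $d\ge4$, the threshold coefficient of $m$ for deterministic polynomial time learning lies between $d/2-1+1/(2d)$ and $d/2$, provided that P $\ne$ NP. If the Unique Games Conjecture also holds, it equals $d/2$ for every fixed $d\ge3$. The lower bounds concern the two kinds of queries used by the algorithm of [16]. They do not cover learners that also ask membership or subset queries.

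Two gaps remain. The exponents in Theorems 10(2) and 14(1) differ by a factor of order $\log(md)$. Also, when $d$ is much larger than $m$, we do not know whether width $O(md)$ can be achieved in polynomial time.

## References

1) Aharoni, R., Holzman, R. and Krivelevich, M.: On a theorem of Lovász on covers in $r$-partite hypergraphs, *Combinatorica*, Vol.16, pp.149–174 (1996).
2) Amoth, T.R., Cull, P. and Tadepalli, P.: Exact learning of tree patterns from queries and counterexamples, *Proc. COLT*, pp.175–186 (1998).
3) Angluin, D.: Queries and concept learning, *Machine Learning*, Vol.2, pp.319–342 (1988).
4) Angluin, D.: Negative results for equivalence queries, *Machine Learning*, Vol.5, pp.121–150 (1990).
5) Arimura, H., Ishizaka, H. and Shinohara, T.: Learning unions of tree patterns using queries, *Theoretical Computer Science*, Vol.185, pp.47–62 (1997).
6) Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension, *J. ACM*, Vol.36, pp.929–965 (1989).
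7) Bollobás, B.: On generalized graphs, *Acta Math. Acad. Sci. Hungar.*, Vol.16, pp.447–452 (1965).
8) Brönnimann, H. and Goodrich, M.T.: Almost optimal set covers in finite VC-dimension, *Discrete Comput. Geom.*, Vol.14, pp.463–479 (1995).
9) Bshouty, N.H., Cleve, R., Gavaldà, R., Kannan, S. and Tamon, C.: Oracles and queries that are sufficient for exact learning, *J. Comput. Syst. Sci.*, Vol.52, pp.421–433 (1996).
10) Chandrasekaran, K., Karp, R., Moreno-Centeno, E. and Vempala, S.: Algorithms for implicit hitting set problems, *Proc. SODA* (2011). arXiv:1102.1472.
11) Guruswami, V. and Saket, R.: On the inapproximability of vertex cover on $k$-partite $k$-uniform hypergraphs, *Proc. ICALP* (2010).
12) Hellerstein, L., Kletenik, D., Sellie, L. and Servedio, R.: Tight bounds on proper equivalence query learning of DNF, *Proc. COLT* (2012). arXiv:1111.1124.
13) Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning*, Vol.2, pp.285–318 (1988).
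14) Lovász, L.: On minimax theorems of combinatorics (in Hungarian), *Matematikai Lapok*, Vol.26, pp.209–264 (1975).
15) Matsumoto, S., Shoudai, T., Uchida, T., Miyahara, T. and Suzuki, Y.: Learning of finite unions of tree patterns with internal structured variables from queries, *IEICE Trans.*, Vol.E91-D, No.2, pp.222–230 (2008).
16) Matsumoto, S., Suzuki, Y., Shoudai, T., Miyahara, T. and Uchida, T.: Learning of finite unions of tree patterns with repeated internal structured variables from queries, *IPSJ Trans. Mathematical Modeling and Its Applications*, Vol.2, No.3, pp.127–137 (2009).
17) Pitt, L. and Valiant, L.G.: Computational limitations on learning from examples, *J. ACM*, Vol.35, pp.965–984 (1988).
18) Sachdeva, S. and Saket, R.: Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs, *Proc. APPROX* (2011). arXiv:1105.4175.
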